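# When Safe Models Collapse: Efficiency, Curvature and a Trichotomy for Iterative Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth generative model that is retrained on its own accumulated output does not collapse. Real data pools, however, are shared by models with different architectures and losses, and the architectures change over time. We determine how many samples a regular parametric learner needs to survive $T$ generations when it shares the pool with well-specified exponential families fitted by maximum likelihood estimation (MLE). In the worst case over such competitors there are three regimes. The MLE of an exponential family needs $\Theta(1)$ samples, the MLE of a curved family needs $\Theta(\log T)$, and a statistically inefficient estimator needs $\Theta(T^{2\gamma})$, for an explicit $\gamma>0$. The bounds are non-asymptotic and match up to constants in the exponent of the collapse probability. Each of these learners is stable forever when trained alone. We also show that any two inequivalent smooth proper losses on a finite alphabet of at least three symbols can drive each other to collapse, whereas a fixed collection of analytic models trained by MLE does not collapse.

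## 1 Introduction

Training generative models on the output of earlier models can destroy their accuracy, an effect known as *model collapse* (Shumailov et al., 2024). The best understood remedy is to keep all past data (Gerstgrasser et al., 2024; Dey and Donoho, 2024).

Barzilai and Shamir (2025) gave a finite-sample guarantee for this remedy. They start with $n$ real samples and add $n$ synthetic ones per generation. The MLE of a smooth family then keeps error $O(n^{-1/2})$ for $T$ generations, provided that $n$ is at least of order $\log^4T$. They also constructed highly non-smooth families that collapse. They suggested that non-smoothness is what makes collapse possible, and asked for necessary and sufficient conditions.

These results concern one learner that supplies all of the synthetic data and never changes. On the web, a learner also reads the output of other models, including architectures that did not exist when it was designed. We therefore ask which learners remain safe when the pool is shared. We keep the smoothness assumptions of Barzilai and Shamir, and require every model class to contain the truth. As competitors we allow only exponential families fitted by MLE, which never collapse among themselves (Theorem 4.1(a)).

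Our main result, Theorem 5.4, answers this question. If the learner supplies a share $w\in(0,1)$ of each batch, the worst-case probability of collapse within $T$ generations is $\exp(-\Theta(n/g(T)))$, up to constant factors, where $g$ is as follows.

| Learner | $g(T)$ |
|---|---|
| MLE of an exponential family | $1$ |
| MLE of a family with nonzero statistical curvature | $\log T$ |
| Estimator whose variance is $\alpha^2>1$ times the Cramér–Rao bound in the worst direction | $T^{\sqrt{1+2w(1-w)(\alpha-1)}-1}$ |

The list is exhaustive. A learner is safe forever, at every ground truth, if and only if it is the MLE of an exponential family. A polylogarithmic sample size suffices if and only if it is an MLE. In particular, smoothness, correct specification and accumulation together do not prevent collapse. Section 5.1 gives an example with two unbiased linear estimators of a Gaussian mean.

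Two further results identify the causes. Polynomial-time collapse comes from mixing losses: one common proper loss prevents it, and any two inequivalent ones can produce it (Theorems 4.1(b) and 5.3). Exponential-time collapse comes from changing architectures: it does not occur for a fixed collection of analytic MLEs (Theorem 4.2).

## 2 Related Work

The closest work is Barzilai and Shamir (2025), whose accumulation scheme and choice of stationary point we adopt. Theorem 4.1(b) contains their positive theorem. It weakens their sample-size condition to $n\gtrsim\log T\log(1/\delta)$ and allows several model classes that change at every generation. In that generality the condition is optimal.

Gerstgrasser et al. (2024) showed that accumulation inflates the risk of linear regression by at most $\pi^2/6$. Dey and Donoho (2024) extended this, for fixed $T$ and $n\to\infty$, to asymptotically linear estimators in a single exponential-family model. Efficiency plays no role in their bound. We find that it becomes decisive once a second model is present. More recent work on a single learner treats ranking models (Jin and Yu, 2026) and general generators with a continuing supply of real data (Wang et al., 2026).

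Several papers study interacting models. Vu et al. (2025) analyze least-squares learners that mix real data with each other's output. Wu et al. (2026) characterize collapse for linear regression and M-estimators through the graph of who learns from whom. Zhang et al. (2026) and Wei et al. (2026) study fixed points of multi-model loops that retain access to real data. In our setting everyone reads the same pool and the real fraction may vanish, so the outcome is decided by the model classes and losses.

Our tools have classical sources. Statistical curvature is due to Efron (1975), and the geometry of proper losses is described by Dawid (2007). Our argument for exponential families is a form of the Pythagorean relation of Csiszár (1975). We use the decomposition of a projection into planar blocks (cf. Halmos, 1969) and the Riccati inequality of robust control (Khargonekar et al., 1990). Escape from unstable points is a standard theme in stochastic approximation (Pemantle, 1990). Theorem 4.2(b) adapts the finite-length argument based on the inequality of Łojasiewicz (1965), used for averaged projections by Attouch et al. (2013) and for stochastic gradients by Tadić (2015).

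## 3 Setting and Notation

### 3.1 Notation

The ground truth is a distribution $p^\star$ on a space $\mathcal X$. We write $\nu f=\int f\,d\nu$, and $\nu/p^\star$ for a density. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(p^\star)$, whose mean-zero subspace is $H$. Thus $\|\nu/p^\star-1\|^2$ is the $\chi^2$-divergence. For finite-dimensional vectors, matrices and tensors, $|\cdot|$ is the Euclidean or operator norm. Positive constants $c,C$ may change from line to line, and never depend on $n$, $T$ or $\delta$.

### 3.2 Iterative Training on a Shared Pool

A *learner* is a family $\{p_\theta\}$, with $\theta\in\mathbb R^d$, together with an estimating function $\psi_\theta(x)\in\mathbb R^d$. It fits a dataset by solving $\sum_x\psi_\theta(x)=0$. Typically $-\psi_\theta$ is the gradient of a loss.

We translate parameters so that $p_0=p^\star$, and set $\ell_\theta=\log(p_\theta/p^\star)$ and $s_\theta=\nabla\ell_\theta$. The learner is an *MLE* if $\psi_\theta=s_\theta$. Multiplying $\psi_\theta$ by an invertible matrix depending on $\theta$ does not change its roots, and we identify learners that differ in this way.

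Let $K\ge2$ and $B=\{|\theta|\le1/K\}$. A learner is *$K$-regular* if the following hold for all $\theta\in B$ and $x\in\mathcal X$.

**Assumption 1 (Model).** We have $d\le K$. The function $\ell_\theta(x)$ is finite and $C^3$ in $\theta$, with $|\nabla^2\ell_\theta(x)|,|\nabla^3\ell_\theta(x)|\le K$. Moreover, $p^\star\exp(|s_0|^2/K^2)\le2$.

**Assumption 2 (Training rule).** The function $\psi_\theta(x)$ is $C^2$ in $\theta$, with $|\nabla\psi_\theta(x)|,|\nabla^2\psi_\theta(x)|\le K$, and $p^\star\exp(|\psi_0|^2/K^2)\le2$. It is unbiased, meaning $p_\theta\psi_\theta=0$. The matrix $D=p^\star(\psi_0s_0^\top)$ satisfies $|D^{-1}|\le K$.

For an MLE, $D$ is the Fisher information $\mathcal I=p^\star(s_0s_0^\top)$, and both assumptions follow from Assumptions 1–3 of Barzilai and Shamir (2025). This includes the bound on $d$, since their conditions force $d\le4K_1^2/\lambda_0$ in their notation.

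A *schedule* lists, for each generation $t\ge1$, at most $K$ learners, all $K$-regular, with shares $w_{t,i}>0$ that sum to one. It is chosen before any data are drawn. Fresh real data can be included through the family $\{p^\star\}$, viewed as an exponential MLE with $d=0$.

> **Algorithm 1: Iterative training on a shared pool**
>
> Set $Q_0=p^\star$ and start with an empty pool. For $t=1,2,\dots$:
> 1. Add $n$ independent samples from $Q_{t-1}$ to the pool.
> 2. Each learner $i$ of generation $t$ fits all $nt$ points, obtaining a model $p_{t,i}$.
> 3. Set $Q_t=\sum_iw_{t,i}\,p_{t,i}$.

If there are several roots, the learner takes the one closest to the true parameter. For a strictly convex loss this is the global minimizer. If $B$ contains no root, it outputs $\theta=0$. This last convention is harmless, because on every event we exhibit, all roots exist up to the time in question. We measure collapse by
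$$\mathrm{err}(T)=\max_{t\le T}\max_i\mathrm{TV}(p_{t,i},p^\star).$$

**Definition 3.1.** Let $V=D^{-1}p^\star(\psi_0\psi_0^\top)D^{-\top}$ be the learner's asymptotic covariance on real data. Its *inefficiency* is $\alpha=\lambda_{\max}(\mathcal IV)^{1/2}\ge1$. Given a share $w\in(0,1)$, define $\gamma\ge0$ by
$$\gamma(1+\gamma)=\tfrac12w(1-w)(\alpha-1).\tag{1}$$

**Definition 3.2.** Let $\mathcal F$ be the span of the constant $1$ and the coordinates of $s_0$. The family is *exponential* if $\ell_\theta\in\mathcal F$ for all $\theta\in B$. It is *curved* at $p^\star$ if $e^\top\nabla^2\ell_0\,e\notin\mathcal F$ for some unit vector $e$.

For example, the Gaussian location family is exponential and the Cauchy location family is curved.

On a finite $\mathcal X$, a *smooth proper loss* is a function $L(q,x)$, smooth in the positive distribution $q$, such that $q\mapsto\sum_xp(x)L(q,x)$ is minimized at $q=p$ with positive definite Hessian $g_p$. Two losses are *equivalent* if $L_2(q,x)=\lambda L_1(q,x)+h(x)$ for some $\lambda>0$ and some function $h$.

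## 4 Consistency on a Shared Pool

We begin with three guarantees. In each of them the model classes may change at every generation.

**Theorem 4.1.** In each case below there is a constant $C$ such that, for all $T\ge1$ and $\delta\in(0,1)$, the stated bound holds with probability at least $1-\delta$.

**(a)** Suppose that every learner is the MLE of an exponential family, and $n\ge C\log(2/\delta)$. Then
$$\mathrm{err}(\infty)\le C\sqrt{\log(2/\delta)/n}.$$

**(b)** Suppose that every learner is an MLE, and $n\ge C\log(eT)\log(2/\delta)$. Then
$$\mathrm{err}(T)\le C\sqrt{\log(2/\delta)/n}.$$
The same holds if $\mathcal X$ is finite, $p^\star$ is positive, and all learners use one smooth proper loss.

**(c)** Suppose that one fixed learner with $\alpha>1$ has share $w$ at every generation, all other learners are MLEs, and $n\ge CT^{2\gamma}\log(2/\delta)$. Then
$$\mathrm{err}(T)\le CT^\gamma\sqrt{\log(2/\delta)/n}.$$

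The constant depends only on $K$, with two exceptions. For a proper loss it also depends on the loss and $p^\star$, and in (c) it also depends on the fixed learner and $w$.

When the schedule does not change, the dependence on $T$ can disappear even for curved families. Call a family *analytic* if $\theta\mapsto\ell_\theta$ is real analytic near $0$ as a map into $L^\infty(p^\star)$. For finite $\mathcal X$ this is ordinary analyticity.

**Theorem 4.2.** Suppose that the learners and shares are the same at every generation, and that either **(a)** there is only one learner, or **(b)** every learner is the MLE of an analytic family. Then there are $C$ and $\beta_0\in(0,\frac12]$, depending on the schedule, such that for $n\ge C\log(2/\delta)$, with probability at least $1-\delta$,
$$\mathrm{err}(\infty)\le C\big(\log(2/\delta)/n\big)^{\beta_0}.$$
In case (a), $\beta_0=\frac12$.

Part (a) is a simple baseline. It shows that every learner in our negative results is safe on its own.

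### 4.1 Proof Sketch of Theorem 4.1

Let $\mu_t$ be the average of $Q_0,\dots,Q_{t-1}$, and let $m_t=\mu_t/p^\star-1$. To first order, a learner turns a pool error $m$ into a model error $Am$, where $A$ is a projection onto the span of its scores. Hence
$$m_{t+1}\approx m_t+\frac{(M_t-\mathrm{Id})m_t}{t+1},\qquad M_t=\sum_iw_{t,i}A_{t,i}.$$
The sampling noise enters with the same step size. Its total size over all generations is $O(n^{-1/2})$, so what matters is whether the dynamics amplify it.

For an MLE, $A$ is an orthogonal projection and there is no amplification at first order. The likelihood equation gives more: fitting increases $\|m\|^2$ by at most $O(\|m\|^4)$. Starting from $\|m\|^2\approx1/n$, this has no effect until $\sum_{t\le T}1/t$ reaches order $n$, which gives (b). For an exponential family, fitting does not increase the KL divergence from the truth at all, which gives (a).

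For an inefficient learner, $A$ is an oblique projection of norm $\alpha$. Its average with an orthogonal projection can have an eigenvalue above one. To prove (c), we construct a single norm in which the growth rate is at most $\gamma$, whichever MLEs the competitors use. The full proofs are in Appendices D and E.

## 5 Necessity of Efficiency and Flatness

We now show that the dependence on $T$ in Theorem 4.1 is necessary for every inefficient learner and for every curved MLE. In both cases one competitor at a time, with one parameter, suffices. Throughout this section, $K$ is taken large enough in terms of the given learner, and constants depend on the learner, $K$ and $w$.

### 5.1 Inefficient Learners Collapse in Polynomial Time

**Theorem 5.1.** Consider any regular learner with $\alpha>1$ and share $w\in(0,1)$. There are $\varepsilon>0$ and a fixed one-parameter exponential family through $p^\star$ such that, when its MLE holds the remaining share:

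1. For all $n,T\ge C$, $\ \mathbb P(\mathrm{err}(T)\ge\varepsilon)\ge c\exp(-Cn/T^{2\gamma})$.
2. For every $\delta>0$ there is $C_\delta$ such that, for all large $n$, $\ \mathbb P\big(\mathrm{err}(C_\delta n^{1/(2\gamma)})\ge\varepsilon\big)\ge1-\delta$.

For a concrete instance of the mechanism, let $p^\star=N(0,\Sigma)$ with known $\Sigma=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$, and let $\bar x$ be the pool mean. One learner models the mean as $(\theta,0)$ and uses least squares, so $\hat\theta=\bar x_1$. The other models it as $(\theta,\theta)$ and uses MLE, so $\hat\theta=(3\bar x_1-\bar x_2)/2$. Both are well specified and unbiased. With equal shares, the next batch has mean
$$\frac14\begin{pmatrix}5&-1\\3&-1\end{pmatrix}\bar x,$$
and this matrix has the eigenvalue $(1+\sqrt{3/2})/2>1$.

No fine tuning is involved. By Proposition F.1, every one-parameter MLE whose normalized score $\varphi$ satisfies the open condition $\langle\varphi,A\varphi\rangle>1$ causes collapse in polynomial time.

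### 5.2 Curved Families Collapse in Exponential Time

**Theorem 5.2.** Consider any regular MLE that is curved at $p^\star$, with share $w\in(0,1)$. There is $\varepsilon>0$ with the following property. For all $n,T\ge C$, the remaining share can be given to a deterministic sequence of one-parameter exponential MLEs, all containing $p^\star$, so that
$$\mathbb P(\mathrm{err}(T)\ge\varepsilon)\ge c\exp(-Cn/\log T).$$

The competitor is a chord: the exponential family through $p^\star$ and a nearby point $p_{re}$ of the learner's family. Because of curvature, the two families cross at $p_{re}$ at an angle of order $r$. This second crossing attracts the pool while $\log t$ increases by $O(r^{-2})$. We then enlarge $r$ by a constant factor and repeat. Sampling error supplies an initial displacement $r\approx n^{-1/2}$, so the pool reaches constant error when $\log t=O(n)$. The details are in Appendix G.

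### 5.3 Any Two Losses Are Incompatible

Maximum likelihood is singled out in Theorem 5.1 because the competitor uses it. The underlying requirement is that the learners agree on a loss.

**Theorem 5.3.** Let $3\le|\mathcal X|<\infty$, and let $L_1,L_2$ be inequivalent smooth proper losses. Then there are a positive $p^\star$ and two one-parameter exponential families through it with the following property. If they are trained with $L_1$ and $L_2$ respectively, with any fixed positive shares, both conclusions of Theorem 5.1 hold for some $\gamma>0$.

For equivalent losses, Theorem 4.1(b) rules this out, so the condition is exact.

### 5.4 Implications and Relation to Theorem 4.1

Fix a regular learner and $w\in(0,1)$. Let $\Pi_\varepsilon(n,T)$ be the supremum of $\mathbb P(\mathrm{err}(T)\ge\varepsilon)$ over schedules in which this learner always has share $w$ and all other learners are exponential MLEs.

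**Theorem 5.4 (Trichotomy).** In each of the cases below, for every sufficiently small $\varepsilon>0$ there are $c,C$ such that for all $n,T\ge C$,
$$c\,e^{-Cn/g(T)}\le\Pi_\varepsilon(n,T)\le2e^{-cn/g(T)},\qquad
g(T)=\begin{cases}1&\text{for an exponential MLE,}\\ \log T&\text{for an MLE curved at }p^\star,\\ T^{2\gamma}&\text{if }\alpha>1.\end{cases}$$
Moreover, suppose that the learner has a connected open parameter set and is regular for every choice of true parameter in it. Then either the first case holds at every true parameter, or one of the other two holds at some true parameter.

This also explains the role of $T$ in the theorem of Barzilai and Shamir (2025). For a single fixed family, no dependence on $T$ is needed. Once the model classes may change, exactly one factor of $\log T$ is needed, and it is caused by curvature.

## 6 Discussion

On a shared pool, two classical quantities determine whether accumulation protects a regular learner: its efficiency and the curvature of its family. Neither affects the order of the error when the learner is trained alone. Retraining a model on its own output therefore cannot certify that it is safe alongside others.

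Our lower bounds are worst-case over competitors, and they show that the error reaches a constant without describing what happens afterwards. The classification covers well-specified, regular, finite-dimensional learners. It does not characterize collapse for a single non-smooth family, and it excludes models with singular Fisher information. It would be useful to extend it to such models, and to measure $\alpha$ for objectives such as score matching and masked prediction.

## A Background on Regular Learners

Write $u_\theta=p_\theta/p^\star-1\in H$.

**Lemma A.1.** On $B$ we have $\|u_\theta-\theta^\top s_0\|\le C|\theta|^2$ and $\mathrm{TV}(p_\theta,p^\star)\le\|u_\theta\|\le C|\theta|$. Moreover, $p^\star\nabla\psi_0=-D$ and $\mathcal I\succeq c\,\mathrm{Id}$. For $|\theta|\le c$, we have $\mathrm{TV}(p_\theta,p^\star)\ge c|\theta|$.

*Proof.* We have $|\ell_\theta-\theta^\top s_0|\le K|\theta|^2/2$ and $|e^z-1-z|\le z^2e^{|z|}$. Since $|s_0|$ is sub-Gaussian, the first bounds follow. They give
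$$0=p^\star[\psi_\theta(1+u_\theta)]=(p^\star\nabla\psi_0+D)\theta+O(|\theta|^2).$$
Next, $|\theta|/K\le|D\theta|\le C\|\theta^\top s_0\|$, which bounds $\mathcal I$ from below. Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ then gives $\|\theta^\top s_0\|_1\ge c|\theta|$, and the last claim follows. ∎

If $f$ is sub-Gaussian under $p^\star$ with positive variance, the MLE of the family proportional to $e^{\vartheta f}p^\star$ is regular. Indeed, the higher derivatives of its log-density are cumulants, which are bounded for $|\vartheta|\le1$. The constant depends only on the sub-Gaussian norm and a lower bound on the variance.

For a learner, define $A:H\to H$ by $Az=s_0^\top D^{-1}p^\star(\psi_0z)$. Let $\mathcal S$ be the span of the coordinates of $s_0$.

**Lemma A.2.** The operator $A$ is the projection onto $\mathcal S$ whose kernel is the orthogonal complement of the coordinates of $\psi_0$. If $d\ge1$, then $\|A\|=\alpha$. There are finitely many mutually orthogonal planes on which $A$ has the matrix $\left(\begin{smallmatrix}1&\omega\\0&0\end{smallmatrix}\right)$ in an orthonormal basis, with $\omega>0$. On their orthogonal complement $A$ is an orthogonal projection. If $\alpha=1$ there are no planes, and otherwise the largest $\omega$ is $\sqrt{\alpha^2-1}$.

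*Proof.* The first claim follows from $A(s_0^\top\theta)=s_0^\top\theta$. The nonzero eigenvalues of $AA^*$ are those of $\mathcal IV$. For the planes, take the singular value decomposition of the restriction $A:\mathcal S^\perp\to\mathcal S$. Each block has norm $\sqrt{1+\omega^2}$. ∎

**Lemma A.3.** Let $L$ be a smooth proper loss. For signed measures $a,a'$ of total mass zero,
$$\sum_xa(x)\,\partial_{a'}L(p,x)=-g_p(a,a').\tag{2}$$
Consequently $g$ is the Hessian of $p\mapsto-\sum_xp(x)L(p,x)$. Define $G$ on $H$ by $\langle Gz,z'\rangle=g_{p^\star}(zp^\star,z'p^\star)$. Then every learner $\psi_\theta=-\nabla_\theta L(p_\theta,\cdot)$ is unbiased and satisfies $\psi_0=Gs_0$ coordinatewise.

*Proof.* Properness gives $\sum_xp(x)\partial_{a'}L(p,x)=0$. Differentiating in direction $a$ gives (2), and the other claims follow by the chain rule. ∎

## B Concentration

Let $\hat\mu_t$ be the empirical distribution of the pool at generation $t$. Put
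$$\mu_t=\frac1t\sum_{j<t}Q_j,\qquad m_t=\mu_t/p^\star-1,\qquad
\eta_t=\max_i\sup_{\theta\in B}\Big(|(\hat\mu_t-\mu_t)\psi_\theta|+|(\hat\mu_t-\mu_t)\nabla\psi_\theta|\Big),$$
where the maximum is over the learners of generation $t$. For use in the lower bounds, we allow the first batch to come from any $Q_0$ with $\|m_1\|\le1$.

**Lemma B.1.** Let $b=C\sqrt{\log(2/\delta)/n}$. The event $\mathcal E=\{\eta_t\le bt^{-1/3}\text{ for all }t\ge1\}$ has probability at least $1-\delta$.

*Proof.* Fix $t$ and a learner of generation $t$, which does not depend on the data. Let $f_\theta$ be one entry of $\psi_\theta$ or $\nabla\psi_\theta$. Then $nt(\hat\mu_t-\mu_t)f_\theta$ is a sum of $nt$ martingale differences.

Every $Q_j$ satisfies $\|Q_j/p^\star\|\le C$. By Cauchy–Schwarz, $Q_j\exp(f_0^2/2K^2)\le C$, so at $\theta=0$ the differences are conditionally sub-Gaussian. Also $|f_\theta-f_{\theta'}|\le K|\theta-\theta'|$. By Azuma's inequality, the process $\sqrt{nt}(\hat\mu_t-\mu_t)f_\theta$ has sub-Gaussian norm at most $C$ at $0$, and its increments have sub-Gaussian norm at most $C|\theta-\theta'|$.

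By Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), such a process on a ball of radius at most one in $\mathbb R^d$ is bounded by $C(\sqrt d+\sqrt{\log(2/\delta')})$ with probability at least $1-\delta'$. Take $\delta'=c\delta/t^2$, apply a union bound, and use $\sqrt{\log(et)/t}\le Ct^{-1/3}$. ∎

On $\mathcal E$ we have $\sum_t\eta_t/(t+1)\le4b$.

## C Preparatory Results

In the next two lemmas we fix a generation and a learner and drop the indices. Let $\kappa=\mathrm{KL}(\mu\|p^\star)^{1/2}\le\|m\|$.

**Lemma C.1.** There are $\rho,c>0$ such that if $\kappa+\eta\le c$, the equation $\hat\mu\psi_\theta=0$ has exactly one root $\hat\theta$ in $B_\rho=\{|\theta|\le\rho\}$. It satisfies $|\hat\theta|\le C(\kappa+\eta)$ and
$$\big\|u_{\hat\theta}-Am-s_0^\top D^{-1}(\hat\mu-\mu)\psi_0\big\|\le C(\|m\|+\eta)^2.\tag{3}$$
Also $|\theta-\hat\theta|\le C|\hat\mu\psi_\theta|$ for all $\theta\in B_\rho$. The same holds, with $\eta=0$, for the root $\vartheta$ of $\mu\psi_\theta=0$. In particular, $|\hat\theta-\vartheta|\le C\eta$.

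*Proof.* For sub-Gaussian $f$, the Donsker–Varadhan inequality gives $\lambda(\mu f-p^\star f)\le\kappa^2+C\lambda^2$ for all real $\lambda$. Hence $|\mu f-p^\star f|\le C\kappa$. Apply this to the entries of $\psi_0$ and $\nabla\psi_0$. By Lemma A.1, the map $\Psi(\theta)=\theta+D^{-1}\hat\mu\psi_\theta$ then satisfies
$$|\Psi(0)|\le C(\kappa+\eta),\qquad|\nabla\Psi(\theta)|\le C(\kappa+\eta+|\theta|).$$
For small $\rho$ and $c$, it is a $\frac12$-contraction of $B_\rho$. Its fixed point $\hat\theta$ satisfies $|\theta-\hat\theta|\le2|\Psi(\theta)-\theta|$ and $|\hat\theta-\Psi(0)|\le C(\kappa+\eta)^2$. Since $\mu\psi_0=p^\star(\psi_0m)$, Lemma A.1 gives (3). ∎

We take $\rho$ small enough that $\mathrm{TV}(p_\theta,p^\star)\ge c|\theta|$ on $B_\rho$. By (3), as long as $\|m_t\|+\eta_t\le c$,
$$m_{t+1}=m_t+\frac{(M_t-\mathrm{Id})m_t+\xi_t+\zeta_t}{t+1},\qquad\|\xi_t\|\le C\eta_t,\quad\|\zeta_t\|\le C(\|m_t\|+\eta_t)^2.\tag{4}$$
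Here $M_t=\sum_iw_{t,i}A_{t,i}$, and $\xi_t$ is the share-weighted average of the terms $s_0^\top D^{-1}(\hat\mu_t-\mu_t)\psi_0$.

Using (4) alone would leave a cubic error in the evolution of $\|m_t\|^2$. The next lemma improves it to a quartic one.

**Lemma C.2.** Suppose that $\psi_0=Gs_0$, where $G$ is self-adjoint and $c\,\mathrm{Id}\preceq G\preceq C\,\mathrm{Id}$. Write $\|z\|_G^2=\langle Gz,z\rangle$. If $\|m\|+\eta\le c$, then $u=u_{\hat\theta}$ satisfies
$$\|u\|_G^2\le\|m\|_G^2-\tfrac12\|u-m\|_G^2+C(\|m\|+\eta)\eta+C\|m\|^4.$$

*Proof.* Since $p_{\hat\theta}\psi_{\hat\theta}=0=\hat\mu\psi_{\hat\theta}$, we have
$$|p^\star[\psi_{\hat\theta}(u-m)]|=|(\hat\mu-\mu)\psi_{\hat\theta}|\le\eta.$$
Also $\|Gu-\hat\theta^\top\psi_{\hat\theta}\|\le C|\hat\theta|^2$, because both terms equal $\hat\theta^\top\psi_0$ up to this error. Therefore
$$\langle Gu,u-m\rangle\le|\hat\theta|\eta+C|\hat\theta|^2\|u-m\|_G\le|\hat\theta|\eta+C|\hat\theta|^4+\tfrac14\|u-m\|_G^2.$$
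Substitute this into $\|u\|_G^2-\|m\|_G^2=2\langle Gu,u-m\rangle-\|u-m\|_G^2$, and use $|\hat\theta|\le C(\|m\|+\eta)$. ∎

**Lemma C.3.** If an event determined by the samples has probability at least $\frac12$ when the first batch is drawn from $Q_0$, then it has probability at least $\frac14\exp(-n\|Q_0/p^\star-1\|^2)$ when the first batch is real.

*Proof.* The two processes have the same law given the first batch. Their likelihood ratio thus has second moment $(1+\|Q_0/p^\star-1\|^2)^n$. Apply Cauchy–Schwarz. ∎

## D Proof of Theorem 4.1

We work on $\mathcal E$, with $m_1=0$. In each induction below, the condition on $n$ keeps us within the range of Lemma C.1. By that lemma and Lemma A.1, it suffices to bound $\kappa_t$ or $\|m_t\|$.

**Part (a).** For an exponential family, $\ell_\theta=a(\theta)^\top s_0+\text{const}$, so $s_\theta=\nabla a(\theta)^\top s_0+\text{const}$. The bounds $|s_\theta-s_0|\le K|\theta|$ and $\mathcal I\succeq c\,\mathrm{Id}$ give $|\nabla a(\theta)-\mathrm{Id}|\le C|\theta|$. For small $\theta$ we can therefore write $\ell_\theta=\tilde a^\top s_\theta+\text{const}$ with $|\tilde a|\le C|\theta|$. Since $p_{\hat\theta}s_{\hat\theta}=0$ and $|\mu_ts_{\hat\theta}|\le\eta_t$,
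$$\mathrm{KL}(p_{\hat\theta}\|p^\star)=p_{\hat\theta}\ell_{\hat\theta}\le\mu_t\ell_{\hat\theta}+C|\hat\theta|\eta_t=\kappa_t^2-\mathrm{KL}(\mu_t\|p_{\hat\theta})+C|\hat\theta|\eta_t.$$
Convexity of KL gives $\kappa_{t+1}^2\le\kappa_t^2+C(\kappa_t+\eta_t)\eta_t/(t+1)$. If $\kappa_j\le\Lambda b$ for all $j\le t$, where $\Lambda\ge1$, then $\kappa_{t+1}^2\le C_1\Lambda b^2$. Taking $\Lambda\ge C_1$ closes the induction.

**Part (b).** Lemma C.2 applies to all learners with a common $G$. This is the identity for MLE and is given by Lemma A.3 for a proper loss. By convexity of $\|\cdot\|_G^2$,
$$\|m_{t+1}\|_G^2\le\|m_t\|_G^2+\frac{C(\|m_t\|+\eta_t)\eta_t+C\|m_t\|^4}{t+1}.$$
If $\|m_j\|_G\le\Lambda b$ for all $j\le t<T$, then $\|m_{t+1}\|_G^2\le C_1\Lambda b^2+C_1\Lambda^4b^4\log(eT)$ for some $C_1\ge1$. This is at most $\Lambda^2b^2$ when $\Lambda=2C_1$ and $b^2\log(eT)\le1/(2C_1\Lambda^2)$.

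**Part (c).** Put $v=1-w$ and $\lambda=1+\gamma$. The competitors' projections are orthogonal. Hence $M_t=wA+v\bar A_t$, where $\bar A_t$ is self-adjoint and $0\preceq\bar A_t\preceq\mathrm{Id}$.

**Lemma D.1.** There is a bounded self-adjoint $\Omega\succeq c\,\mathrm{Id}$ such that
$$\langle\Omega z,(wA+v\bar A)z\rangle\le\lambda\langle\Omega z,z\rangle$$
for all $z\in H$ and all self-adjoint $\bar A$ with $0\preceq\bar A\preceq\mathrm{Id}$.

*Proof.* Let $U=2\bar A-\mathrm{Id}$ and $\Gamma=(2\lambda/v-1)\mathrm{Id}-(2w/v)A$. Then $wA+v\bar A-\lambda\,\mathrm{Id}=\frac v2(U-\Gamma)$. Since $\|U\|\le1$, we have $2\langle\Omega z,Uz\rangle\le\|\Omega z\|^2+\|z\|^2$. So it suffices to obtain
$$\Omega\Gamma+\Gamma^*\Omega\succeq\mathrm{Id}+\Omega^2,\quad\text{equivalently}\quad(\Omega-\Gamma)^*(\Omega-\Gamma)\preceq\Gamma^*\Gamma-\mathrm{Id}.\tag{5}$$
The eigenvalues of $\Gamma$ are $g_1=2(\lambda-w)/v-1$ and $g_2=2\lambda/v-1$, and both exceed $1$. Off the planes of Lemma A.2, $\Gamma$ is self-adjoint and $\Omega=\mathrm{Id}$ works.

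On a plane, $\Gamma=\left(\begin{smallmatrix}g_1&-\tilde\omega\\0&g_2\end{smallmatrix}\right)$ with $\tilde\omega=2w\omega/v$. Equation (1) gives $\lambda(\lambda-1)=wv(\alpha-1)/2$ and $(\lambda-w)(\lambda-v)=wv(\alpha+1)/2$. Thus
$$\det(\Gamma^*\Gamma-\mathrm{Id})=(g_1^2-1)(g_2^2-1)-\tilde\omega^2=\frac{4w^2}{v^2}(\alpha^2-1-\omega^2)\ge0.$$
The second diagonal entry of $\Gamma^*\Gamma-\mathrm{Id}$ exceeds $\tilde\omega^2$. Hence $\Gamma^*\Gamma-\mathrm{Id}\succeq\tilde\omega^2E$, where $E$ is the orthogonal projection onto a top eigenvector.

The matrix $\Xi=\Gamma-\Gamma^*$ is $\tilde\omega$ times a quarter turn, so $\Xi E+E\Xi=\Xi$. It follows that $\Omega=\Gamma-\Xi E$ is symmetric and that $(\Omega-\Gamma)^*(\Omega-\Gamma)=\tilde\omega^2E$. This proves (5). Finally,
$$\Omega=\int_0^\infty e^{-\tau\Gamma^*}(\Omega\Gamma+\Gamma^*\Omega)e^{-\tau\Gamma}d\tau$$
is positive definite. ∎

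In the norm defined by $\Omega$, the operator $\mathrm{Id}+(M_t-\mathrm{Id})/(t+1)$ has norm at most $1+\gamma/(t+1)+C/(t+1)^2$. The product of these operators between times $j$ and $t$ thus has norm at most $C(t/j)^\gamma$. By (4),
$$\|m_t\|\le C\sum_{j<t}(t/j)^\gamma\,\frac{\eta_j+\|m_j\|^2}{j}.$$
If $\|m_j\|\le\Lambda bj^\gamma$ for $j<t$, the right side is at most $C_1bt^\gamma+C_1\Lambda^2b^2t^{2\gamma}$. The induction closes with $\Lambda=2C_1$ once $bT^\gamma$ is small enough. ∎

## E Proof of Theorem 4.2

We again work on $\mathcal E$, with $b$ small.

**Part (a).** Let $\vartheta_t$ be the root of $\mu_t\psi_\theta=0$, so that $\vartheta_1=0$. By unbiasedness,
$$\mu_{t+1}\psi_{\vartheta_t}=\frac{p_{\hat\theta_t}(\psi_{\vartheta_t}-\psi_{\hat\theta_t})}{t+1}.$$
Lemma C.1 gives $|\vartheta_{t+1}-\vartheta_t|\le C\eta_t/(t+1)$. Summing, $|\vartheta_t|$ and $|\hat\theta_t|$ are $O(b)$. The lemma remains applicable by induction, since $m_{t+1}$ is an average of $0$ and $u_{\hat\theta_1},\dots,u_{\hat\theta_t}$.

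**Part (b).** We use two results from Łojasiewicz (1965).

- *Gradient inequality.* If $J$ is real analytic near $0$ and $J(0)=0$, then $|J|^\beta\le C|\nabla J|$ near $0$ for some $\beta\in[\frac12,1)$.
- *Curve selection.* If $0$ is in the closure of a set defined by finitely many strict analytic inequalities, there is an analytic arc that starts at $0$ and lies in the set at all small positive times.

**Lemma E.1.** If $f$ is an analytic map from a neighborhood of $0\in\mathbb R^N$ into $L^\infty(p^\star)$, then $\|f(\vartheta)\|_4\le C\|f(\vartheta)\|_2$ near $0$.

*Proof.* Otherwise the origin is in the closure of
$$\{(\vartheta,y):y>0,\ y\|f(\vartheta)\|_4^4>\|f(\vartheta)\|_2^4\}.$$
Along an analytic arc into this set, $f(\vartheta(\tau))=\tau^k(a+O(\tau))$ in $L^\infty$, for some $k\ge0$ and $a\ne0$. Then $\liminf_{\tau\downarrow0}y(\tau)\ge\|a\|_2^4/\|a\|_4^4>0$, a contradiction. ∎

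Identify distributions with their densities relative to $p^\star$. Consider times before $\|m_t\|$ first exceeds a small constant $c_0$. All fitted parameters are then small, so all densities below lie in $[\frac12,2]$. On such densities, KL divergence is comparable to squared $L^2$ distance.

Let $\vartheta=(\vartheta_i)$ collect the population roots at time $t$, and let $q_i$ be the corresponding models. Put
$$\bar q=\sum_iw_iq_i,\qquad\Delta_t=\|\bar q-\mu_t\|,\qquad J(\vartheta)=\sum_iw_i\mathrm{KL}(q_i\|\bar q).$$
Our Lyapunov function is
$$F_t=\sum_iw_i\min_{\theta\in B_\rho}\mathrm{KL}(\mu_t\|p_{i,\theta})=\sum_iw_i\mathrm{KL}(\mu_t\|q_i).$$
The equality holds because each objective is convex on $B_\rho$, by the derivative bound in the proof of Lemma C.1.

*The drift controls $F_t$.* The function $J$ is analytic, and $\nabla_{\vartheta_i}J=w_i\,p^\star[s_{i,\vartheta_i}q_i\log(q_i/\bar q)]$. We have $q_i\log(q_i/\bar q)=q_i-\bar q+O((q_i-\bar q)^2)$. The score $s_{i,\vartheta_i}$ is bounded and has mean zero under both $q_i$ and $\mu_t$. Hence $|\nabla J|\le C(\Delta_t+J)$. For small $c_0$, the gradient inequality gives
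$$J^\beta\le C\Delta_t.\tag{6}$$
Let $h=\log\bar q-\sum_iw_i\log q_i$. Taylor expansion gives $|h|\le C\sum_i(q_i-\bar q)^2$, so $\|h\|\le CJ$ by Lemma E.1. For every distribution $\nu$,
$$\sum_iw_i\mathrm{KL}(\nu\|q_i)=\mathrm{KL}(\nu\|\bar q)+\nu h.\tag{7}$$
Thus $F_t\le C(\Delta_t^2+J)$, and so $F_t^\beta\le C\Delta_t$.

*Descent.* Lemma C.1 gives $\|Q_t-\bar q\|\le C\eta_t$, and (6) gives $\|h\|\le CJ^{1-\beta}\Delta_t$. Since (7) is convex in $\nu$,
$$(t+1)(F_{t+1}-F_t)\le\mathrm{KL}(Q_t\|\bar q)-\mathrm{KL}(\mu_t\|\bar q)+(Q_t-\mu_t)h\le-c\Delta_t^2+C_1\eta_t^2.$$
The last step uses that $J^{1-\beta}$ is small.

*Finite length.* Let $\bar\eta_t=bt^{-1/3}$ and $\tilde F_t=F_t+2C_1\sum_{j\ge t}\bar\eta_j^2/(j+1)$. The sum is $O(\bar\eta_t^2)$. Hence
$$\tilde F_t^\beta\le C(\Delta_t+\bar\eta_t),\qquad\tilde F_t-\tilde F_{t+1}\ge\frac{c(\Delta_t+\bar\eta_t)^2}{t+1}.$$
By concavity,
$$\tilde F_t^{1-\beta}-\tilde F_{t+1}^{1-\beta}\ge(1-\beta)\tilde F_t^{-\beta}(\tilde F_t-\tilde F_{t+1})\ge c\,\frac{\Delta_t+\bar\eta_t}{t+1}\ge c\|m_{t+1}-m_t\|.$$
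Since $F_1=0$, summing gives $\|m_{t+1}\|\le Cb^{2(1-\beta)}$. For small $b$ this is below $c_0$, so the bound holds at all times. The theorem follows with $\beta_0=1-\beta$. ∎

## F Proofs of Theorems 5.1 and 5.3

**Proposition F.1.** Consider two fixed regular learners with projections $A_1,A_2$ and positive shares $w$ and $v=1-w$. Suppose that the second has one parameter and score $\varphi$, and that $A_2A_1\varphi=\tau\varphi$ with $\tau>1$. Then both conclusions of Theorem 5.1 hold, with $\gamma>0$ defined by $\gamma(1+\gamma)=wv(\tau-1)$.

*Proof.* **Spectrum.** The vectors $A_1\varphi$ and $\varphi$ are independent, since otherwise $\tau$ would be an eigenvalue of the projection $A_1$. Their span is invariant under $M=wA_1+vA_2$, which acts there as $\left(\begin{smallmatrix}w&w\\v\tau&v\end{smallmatrix}\right)$. This matrix has eigenvalues $1+\gamma$ and $-\gamma$. On the quotient by this span, $M$ is $w$ times a projection. So $1+\gamma$ is a simple eigenvalue, and all others lie in $\{-\gamma,0,w\}$.

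Choose eigenvectors $y$ of $M$ and $f$ of $M^*$ for $1+\gamma$, with $\|y\|=\langle f,y\rangle=1$. Both are linear combinations of scores and estimating functions, hence sub-Gaussian. Put $a_t=\prod_{l=2}^t(1+\gamma/l)\asymp t^\gamma$. Since $M$ has finite rank, $f^\perp$ carries an equivalent inner product in which $M-\mathrm{Id}$ is strictly dissipative. Consequently, for some $\beta>0$,
$$\prod_{l=j+1}^t\Big(\mathrm{Id}+\frac{M-\mathrm{Id}}l\Big)z=\frac{a_t}{a_j}\langle f,z\rangle y+O\big((j/t)^\beta\|z\|\big).\tag{8}$$

**Growth.** Define
$$W=\langle f,m_1\rangle+\sum_{j\ge1}\frac{\langle f,\xi_j\rangle}{(j+1)a_{j+1}},\qquad\tilde b=b+\|m_1\|.$$
We claim that there are constants $\varepsilon_1,\varepsilon>0$ such that on $\mathcal E$,
$$\tilde b\le c\ \text{ and }\ \tilde b^2\le\varepsilon_1|W|\quad\Longrightarrow\quad\mathrm{err}(C|W|^{-1/\gamma})\ge\varepsilon.\tag{9}$$
The tail of the series from $j=t$ is $O(b/a_t)$. So (4) and (8) give
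$$\|m_t-a_tWy\|\le C_1\tilde b+Ca_t\sum_{j<t}\frac{(\|m_j\|+b)^2}{ja_j}.$$
Suppose that $\|m_j\|\le2a_j|W|+C_1\tilde b$ for all $j<t$, and that $a_t|W|\le\varepsilon_1$. The last term is then at most $C(a_t^2W^2+a_t\tilde b^2)$, which is at most $a_t|W|/2$ for small $\varepsilon_1$. By induction,
$$\|m_t-a_tWy\|\le C_1\tilde b+a_t|W|/2\qquad\text{whenever }a_t|W|\le\varepsilon_1.$$
Since $0<|W|\le C\tilde b$, there is a last such $t$. It satisfies $t\le C|W|^{-1/\gamma}$ and $a_t|W|\ge\varepsilon_1/(1+\gamma)$. For small $\tilde b$ we obtain $\|m_t\|\ge\varepsilon_1/(4+4\gamma)>\|m_1\|$.

Now $m_t$ is a convex combination of $m_1$ and the errors $u_{\hat\theta}$ of earlier models. One of these errors therefore has norm at least $\varepsilon_1/(4+4\gamma)$. Its parameter lies in $B_\rho$, so Lemma A.1 proves (9).

**First conclusion.** Take $\delta=\frac12$ in Lemma B.1, and let $r=C_2\max(n^{-1/2},T^{-\gamma})$ with $C_2$ large. Then $r$ is small when $n$ and $T$ are large. Draw the first batch from $Q_0\propto e^{ry}p^\star$, so that $m_1=ry+O(r^2)$. On $\mathcal E$ we have $W=r+O(r^2+b)\ge r/2$ and $\tilde b\le3r$. By (9), $\mathrm{err}(T)\ge\varepsilon$. With a real first batch, Lemma C.3 gives probability at least $\frac14e^{-Cnr^2}\ge ce^{-Cn/T^{2\gamma}}$.

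**Second conclusion.** Now let $m_1=0$. The definition of $\xi_j$ gives
$$\langle f,\xi_j\rangle=(\hat\mu_j-\mu_j)(M^*f)=(1+\gamma)(\hat\mu_j-\mu_j)f.$$
Let $Z_l=n^{-1/2}\sum_x(f(x)-Q_lf)$, summed over the batch drawn from $Q_l$. Then $\sqrt nW=\sum_{l\ge0}c_lZ_l$, where the $c_l$ are positive, summable and independent of $n$. Also $\mathbb EZ_l^2\le C$.

For fixed $l$, finitely many applications of Lemma C.1 show that $\|Q_l/p^\star-1\|\to0$ in probability. Apply the Berry–Esseen theorem to each batch, conditionally on the past. Any finite set of the $Z_l$ then converges to independent $N(0,\|f\|^2)$ variables. Hence $\sqrt nW$ converges to a nondegenerate Gaussian.

So there is $c_\delta>0$ such that $|W|\ge c_\delta/\sqrt n$ with probability at least $1-\delta/2$, for large $n$. Apply Lemma B.1 with $\delta/2$. Since $b^2=O(\log(4/\delta)/n)$, the hypotheses of (9) hold for large $n$. ∎

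**Proof of Theorem 5.1.** Take the plane of Lemma A.2 with $\omega^2=\alpha^2-1$. The symmetric part of $A$ has largest eigenvalue $(1+\alpha)/2$ there. Let $\varphi$ be a corresponding unit eigenvector. It lies in the span of the coordinates of $s_0$ and $\psi_0$, so the MLE of the family proportional to $e^{\vartheta\varphi}p^\star$ is regular. Its projection is $z\mapsto\langle\varphi,z\rangle\varphi$. Proposition F.1 applies with $\tau=\langle\varphi,A\varphi\rangle=(1+\alpha)/2$, which gives exactly (1). ∎

**Proof of Theorem 5.3.** Let $g$ and $g'$ be the Hessians of the two losses. Suppose first that $g'_p=\lambda(p)g_p$ at every positive $p$. By Lemma A.3, both are Hessians of smooth functions. Symmetry of third derivatives gives $(\partial_k\lambda)g_{ij}=(\partial_i\lambda)g_{kj}$ in affine coordinates. The simplex has dimension at least two and distinct rows of $g$ are independent, so $\lambda$ is constant.

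By (2), every directional derivative of $(L_2-\lambda L_1)(p,x)$ is then constant in $x$. By properness it has $p$-mean zero, so it vanishes. This would make the losses equivalent.

Hence $g$ and $g'$ are not proportional at some positive $p^\star$. Regard them as inner products on $H$. There is $a\in H$ such that $g(a,\cdot)$ and $g'(a,\cdot)$ are not proportional, and so there is $z$ with $g'(a,z)=0<g(a,z)$. Take the exponential families with scores $a$ and $\varphi=a+\sigma z$. By Lemmas A.2 and A.3, $A_1$ is $g$-orthogonal and $A_2$ is $g'$-orthogonal. Therefore
$$\tau=\frac{g(a,\varphi)}{g(a,a)}\cdot\frac{g'(a,\varphi)}{g'(\varphi,\varphi)}=1+\sigma\frac{g(a,z)}{g(a,a)}+O(\sigma^2).$$
This exceeds $1$ for small $\sigma>0$, and Proposition F.1 applies. ∎

## G Proof of Theorem 5.2

Choose a unit vector $e$ with $h=e^\top\nabla^2\ell_0\,e\notin\mathcal F$.

**Construction 1.** For small $r>0$, let $\nu_r=p_{re}$ and $f_r=\ell_{re}/r$. The *chord at $r$* is the family proportional to $e^{\vartheta f_r}p^\star$, fitted by MLE. It contains $p^\star$ at $\vartheta=0$ and $\nu_r$ at $\vartheta=r$.

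Since $|f_r-e^\top s_0|\le Kr$, the chords are regular uniformly in $r$. Both the learner and the chord are also uniformly regular when $\nu_r$ is regarded as the truth. Indeed, the derivative bounds hold on a smaller ball, sub-Gaussianity transfers to $\nu_r$ by Cauchy–Schwarz, and the Fisher informations are continuous at $r=0$. We may therefore apply Lemmas A.1, C.1 and C.2 with $\nu_r$ in place of $p^\star$, with the same $\eta_t$.

Write $\|\cdot\|_r$ for the norm of $L^2(\nu_r)$. Let $A_1$ and $A_2$ be the orthogonal projections in this space onto the score spaces, at $\nu_r$, of the learner and the chord.

**Lemma G.1.** For small $r$ and all $z$, $\ \|A_1z-z\|_r+\|A_2z-z\|_r\ge cr\|z\|_r$.

*Proof.* Expanding $0=\ell_0$ around $re$ gives $f_r=e^\top s_{re}-\frac r2h+O(r^2)$, uniformly on $\mathcal X$. By continuity of Gram matrices, the $L^2(\nu_r)$ distance from $h$ to the span of $1$ and $s_{re}$ tends to the distance from $h$ to $\mathcal F$, which is positive. The chord's score $f_r-\nu_rf_r$ thus has distance at least $cr$ from the range of $A_1$, and it has bounded norm. It follows that $cr\|A_2z\|_r\le\|A_2z-A_1z\|_r$. The triangle inequality finishes the proof. ∎

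**One stage.** Suppose that the chord at $r$ is the competitor, and put $R_t=\|\mu_t/\nu_r-1\|_r$. Apply Lemma C.2 at $\nu_r$ with $G=\mathrm{Id}$, keeping its negative term. By (3) and Lemma G.1, the share-weighted average of $\|u-m\|_r^2$ is at least $cr^2R_t^2-C(\eta_t+R_t^2)^2$. Convexity gives
$$R_{t+1}^2\le R_t^2+\frac{-2c_1r^2R_t^2+C_1R_t^4+C_1(R_t+\eta_t)\eta_t}{t+1}.$$
Fix a small constant $\sigma$ with $C_1\sigma^2\le c_1$. As long as $R_t\le\sigma r$,
$$R_{t+1}^2\le\Big(1-\frac{c_1r^2}{t+1}\Big)R_t^2+\frac{C_1(\sigma r+\eta_t)\eta_t}{t+1}.$$
On $\mathcal E$, if $b\le c\sigma r$, the last terms sum to at most $\sigma^2r^2/64$.

So if the stage starts at time $t$ with $R_t\le\sigma r/2$, then $R\le\sigma r$ throughout. At time $t'=\lceil(t+1)e^{C_2/r^2}\rceil$, with $C_2$ large, we have $R_{t'}\le\sigma r/5$.

During the stage, Lemma C.1 at $\nu_r$ gives roots within $C\sigma r\le r/2$ of $re$ and $r$ respectively, if $\sigma$ is small enough. These are the roots that the algorithm selects. Indeed, by induction all earlier models have parameters of size at most $2r$. Hence $\|m_t\|\le Cr$, and by Lemma C.1 at $p^\star$ each learner has only one root in $B_\rho$.

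**Changing the chord.** Let $r'=(1+\sigma')r$ with $\sigma'\le1$. Every model $q$ used so far, as well as $\nu_r$ and $\nu_{r'}$, satisfies $|\log(q/p^\star)|\le Cr(1+|s_0|)$. For small $r$, both $|(\mu_{t'}-\nu_r)/p^\star|$ and $|p^\star/\nu_{r'}-p^\star/\nu_r|$ are therefore at most $Cre^{|s_0|}$. It follows that
$$\int\frac{(\mu_{t'}-\nu_r)^2}{\nu_{r'}}\le R_{t'}^2+Cr^3.$$
Lemma A.1 at $\nu_{r'}$ gives $\|\nu_r/\nu_{r'}-1\|_{r'}\le C\sigma'r$. Choose $\sigma'$ small in terms of $\sigma$, and restrict $r$ to be at most a small constant $\bar r$. Then
$$\|\mu_{t'}/\nu_{r'}-1\|_{r'}\le\sqrt{\sigma^2r^2/25+Cr^3}+C\sigma'r\le\sigma r'/2,$$
so the next stage can start.

**The schedule.** Let $r_0=C_3\max(n^{-1/2},(\log T)^{-1/2})$ and $r_j=(1+\sigma')^jr_0$. For large $n$ and $T$ we have $r_0\le\bar r/2$. Let $k$ be the first index with $r_k\ge\bar r/2$. Starting at time $1$, run the stages $r_0,\dots,r_{k-1}$ in order, and then use the chord at $r_k$. This schedule is deterministic. The last stage begins at a time $t$ with
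$$\log t\le C\sum_jr_j^{-2}\le Cr_0^{-2}\le\log T,$$
provided that $C_3$ is large.

Draw the first batch from $\nu_{r_0}$, so that $R_1=0$, and take $\delta=\frac12$ in Lemma B.1. For large $C_3$ we have $b\le c\sigma r_0$, so all stages succeed on $\mathcal E$. At the start of the last stage, the learner has $|\hat\theta|\ge\bar r/4$. By Lemma A.1 its total variation error is at least $\varepsilon=c\bar r$. With a real first batch, Lemma C.3 gives this event probability at least $\frac14e^{-Cnr_0^2}\ge ce^{-Cn/\log T}$. ∎

## H Proof of Theorem 5.4

For the upper bounds, apply Theorem 4.1 with $\delta=2e^{-cn/g(T)}$, where $c$ is small in terms of $\varepsilon$. If $\delta\ge1$ there is nothing to prove.

The lower bounds in the second and third cases are Theorems 5.2 and 5.1. In the first case, draw the first batch from $p_\theta$ for a small fixed $\theta\ne0$. By (3), with probability at least $\frac12$ the first model satisfies $u_{\hat\theta}=\theta^\top s_0+O(|\theta|^2+n^{-1/2})$. Its error is then at least $c|\theta|$ for large $n$, and Lemma C.3 applies.

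It remains to prove that the cases are exhaustive. Suppose that $\alpha=1$ at every true parameter. By Lemma A.2, the coordinates of $\psi_\theta$ and of $s_\theta$ span the same space for every $\theta$. The two are therefore related by an invertible matrix that is continuous in $\theta$, so the learner is an MLE.

Suppose in addition that the family is nowhere curved. By polarization, each entry of $\nabla s_\theta$ is a linear combination of $1$ and the coordinates of $s_\theta$. The coefficients are continuous in $\theta$, because the Gram matrix of these functions is continuous and invertible. Along any smooth path from a base point $\theta_0$, the vector $(1,s_\theta)$ thus solves a linear differential equation whose coefficients do not depend on $x$. Its coordinates stay in the span of $1$ and $s_{\theta_0}$. Integrating along the path shows that $\log(p_\theta/p_{\theta_0})$ lies in this span too. Since $\theta_0$ was arbitrary, the family is exponential at every true parameter. ∎
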